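# Approximation schemes for Most Informative Explanations in Bayesian networks of bounded treewidth and cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract**

MOST INFORMATIVE EXPLANATION asks for values of as many explanation variables as possible whose joint probability exceeds a given threshold. Kwisthout, who introduced the problem, left open whether it is tractable when the treewidth is small and the explanation is highly probable. We show that it is NP-complete even on trees with nine values per variable and a threshold arbitrarily close to one. Our main result is that, for bounded treewidth and cardinality, it nevertheless has a polynomial-time approximation scheme that *never violates the threshold*. A fraction $1-\varepsilon$ of the optimal number of variables can be explained, for any threshold, in time $f(\mathrm{tw},c,\varepsilon)N^{O(1/\varepsilon)}$, where $N$ is the input length. The exponent does not depend on the treewidth $\mathrm{tw}$ or the cardinality $c$, and its order is optimal under the Exponential Time Hypothesis. For the same networks we give an approximation scheme for the probability of an explanation of given size and, if the posterior threshold is a positive constant, one for the number of variables left unexplained.

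## 1 Introduction

An explanation should be likely to be true, and it should say something. These demands conflict, since adding a detail can only lower the probability. The usual formalization of abduction in Bayesian networks, PARTIAL MAP, avoids the conflict by fixing in advance which variables are to be explained. Kwisthout [9] proposed to make this choice part of the problem. His MOST INFORMATIVE EXPLANATION problem asks for the most detailed explanation that is still sufficiently probable. Two examples show what is involved.

**Example 1.1.** *An inspector must certify as many of 1000 devices as possible, and her report as a whole must be correct with probability above 0.95. Half of the devices fail independently, each with probability 0.01. The others fail exactly when their common power supply does, which happens independently with probability 0.04. If she starts with the most reliable devices, she certifies five. The best report certifies 501.*

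The best choice thus depends on the joint distribution. Moreover, withdrawing a hundred of the devices on the common supply would not make the report any more probable. An explanation that narrowly misses the threshold therefore cannot, in general, be repaired by shortening it a little.

**Example 1.2.** *In another plant the best report certifies 990 of 1000 devices, and the others must be tested by hand. A report that is within five percent of the optimum may leave 59 devices to be tested instead of 10.*

Here one would rather approximate the number of variables that are left open.

In [9] the problem is shown to be $\mathrm{NP}^{\mathrm{PP}}$-complete. The question is raised there whether it is fixed-parameter tractable in the treewidth and $1-p$, where $p$ is the probability of the explanation. We answer this question in the negative, unless P = NP. Our main contribution is to show that, for bounded treewidth and cardinality, an arbitrarily small concession on one side of the trade-off suffices, with none on the other side.

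1. For every $l$, we find an explanation of at least $(1-\varepsilon)l$ variables that is *at least as probable as the best explanation of $l$ variables* (Theorem 4.4). For fixed $\varepsilon$ this is fixed-parameter tractable in treewidth and cardinality. Nothing is assumed about the probabilities.
2. For every $l$, we find an explanation of exactly $l$ variables with posterior probability at least $p_l^{1+\varepsilon}$, where $p_l$ is the optimum (Theorem 4.2). This is fixed-parameter tractable in treewidth, cardinality and $1/\varepsilon$.
3. For fixed treewidth, cardinality, $\varepsilon$ and positive posterior threshold, we meet the threshold in polynomial time while leaving at most $1+\varepsilon$ times the minimum number of variables open (Theorem 5.3).

The closest earlier algorithm is due to de Campos [6]. PARTIAL MAP is hard to approximate on polytrees [16] (see [11] for other notions of approximation), but he obtained a fully polynomial approximation scheme for bounded treewidth and cardinality. Its exponent grows with both parameters, the explained variables are given, and some probability is lost. As Example 1.1 indicates, such a loss cannot simply be exchanged for a loss in size. Other objectives for choosing what to explain are studied in [10, 18]. We know of no earlier approximation scheme for the problem of [9].

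Our dynamic programs round vectors as in [15, 6]. The idea of obtaining parameterized schemes by rounding on a tree decomposition of logarithmic depth is due to Lampis [12], and giving up one of several parts of a solution is familiar from Baker [2]. Two further arguments let us keep the threshold exactly. In the first, the part that is given up pays for all rounding errors by convexity. In the second, a failure to reach the threshold reveals variables that an optimal explanation leaves open.

Section 2 contains preliminaries and Section 3 the hardness results. Section 4 proves the first two results above and Section 5 the third. Section 6 concludes.

## 2 Preliminaries

A Bayesian network $\mathcal B$ defines a distribution $\Pr$ by an acyclic directed graph and a conditional probability table for each variable. Table entries are fractions written in binary. We write $N$ for the input length, $\mathrm{tw}$ for the treewidth of the moral graph, and $c\ge2$ for a bound on the number of values of a variable (the *cardinality*). The variables are divided into evidence variables with observed values $\mathbf e$, an explanation set $\mathbf M$, and intermediate variables. We assume $\Pr(\mathbf e)>0$ and put $P=\Pr(\cdot\mid\mathbf e)$.

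An *explanation* $\mathbf m$ assigns values to a subset of $\mathbf M$. Its size $|\mathbf m|$ is the size of that subset, and the other variables of $\mathbf M$ are *open*.

MOST INFORMATIVE EXPLANATION
**Instance:** A network $\mathcal B$ with $\mathbf e$ and $\mathbf M$ as above, a rational $q\in[0,1)$, and an integer $0\le l\le|\mathbf M|$.
**Question:** Does some explanation $\mathbf m$ of size $l$ satisfy $P(\mathbf m)>q$?

In [9] the threshold applies to $\Pr(\mathbf m,\mathbf e)$. One passes to our version by dividing it by $\Pr(\mathbf e)$, which is easy to compute at bounded treewidth. We write
$$p_l=\max_{|\mathbf m|=l}P(\mathbf m),\qquad l^*=\max\{l:p_l>q\},\qquad k^*=|\mathbf M|-l^*.$$

We refer to [8, 7] for complexity theory and abbreviate the Exponential Time Hypothesis as ETH. The letter $f$ denotes a computable function that may change between occurrences. Constants in $O(\cdot)$ are absolute. Without loss of generality $1/\varepsilon$ is a positive integer. We use the standard estimate $(\log N)^j\le f(j)N$.

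The probability of every event is a multiple of $1/Q$, where $Q\le2^N$ is the product of all denominators in the tables. This gives the following *gap property*: two unequal conditional probabilities with the same condition differ by at least $2^{-N}$. In particular, the negative logarithm of a conditional probability is $0$, is $\infty$, or lies in $[2^{-N},N]$.

In time $f(\mathrm{tw})N^{O(1)}$ one can compute a rooted binary tree decomposition of the moral graph, of width at most $3\,\mathrm{tw}+2$ and depth $O(\log N)$ [3, 4]. We normalize it as follows. For each $X\in\mathbf M$, choose a node whose bag contains $X$, insert a copy directly above it, and attach to the copy a leaf with bag $\{X\}$. This leaf *owns* $X$. Then add a root with an empty bag, and add empty leaves so that all internal nodes have two children.

The result has $\nu=N^{O(1)}$ nodes and $d=O((\mathrm{tw}+1)\log N)$ levels. The bag $\mathbf Y_v$ of a node $v$ has at most
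$$W=c^{3\,\mathrm{tw}+3}$$
assignments. We write $\mathbf M_v$ for the set of variables owned by leaves in the subtree of $v$.

Let $v$ have children $v_1,v_2$, and let $\varphi_i$ be a function of the variables in the subtree of $v_i$. Since $P$ factorizes over the bags,
$$\mathrm E[\varphi_1\varphi_2\mid\mathbf y]=\prod_{i=1,2}\ \sum_{\mathbf y_i}P(\mathbf y_i\mid\mathbf y)\,\mathrm E[\varphi_i\mid\mathbf y_i].\tag{1}$$
Here $\mathbf y$ and $\mathbf y_i$ are assignments to $\mathbf Y_v$ and $\mathbf Y_{v_i}$. We only ever condition on assignments of positive probability. Equation (1) also holds for $P(\cdot\mid\mathbf z)$, for any partial assignment $\mathbf z$. The probability of one partial assignment given another can be computed exactly in time $(WN)^{O(1)}$ [13].

## 3 Computational Complexity

### 3.1 Exact Solutions

We reduce from the following problem: given integers $x_1,\dots,x_n,t$ and $1\le l\le n$, is there a set of exactly $l$ indices whose numbers sum to $t$? This problem is NP-hard, as one sees by padding a SUBSET SUM instance [8] with zeros. For numbers of $O(l\log n)$ bits it is W[1]-hard in $l$ [1], and under ETH it cannot be solved in time $f(l)n^{o(l)}$ [17].

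Fix a rational $0<\beta\le\frac12$ and put
$$u_i=lx_i-t,\quad U=1+\sum_i|u_i|,\quad \gamma=\frac{\beta}{2n},\quad a_i=\gamma\Bigl(1+\frac{u_i}U\Bigr),\quad b_i=\gamma\Bigl(1-\frac{u_i}U\Bigr).$$
Consider two independent faults. The first occurs at position $i$ with probability $a_i$, and nowhere with the remaining probability. The second behaves likewise with probabilities $b_i$. Let $X_i$ be TRUE if neither fault occurs at $i$.

To obtain a network, let $H_i$ record for each fault whether it occurred before $i$, at $i$, or not yet. The $H_i$ have nine values and form a Markov chain. For instance, if the first fault has not occurred before $i$, it occurs at $i$ with probability $a_i/(1-\sum_{j<i}a_j)$. Each $X_i$ is a deterministic child of $H_i$, so the moral graph is a tree. We take $\mathbf M=\{X_1,\dots,X_n\}$, no evidence, and
$$q=(1-\gamma l)^2-(\gamma/U)^2\ \ge\ 1-\beta .$$

**Theorem 3.1.** *For every fixed $\beta>0$,* MOST INFORMATIVE EXPLANATION *is NP-complete on instances with $\mathrm{tw}=1$, $c=9$, no evidence and $q\ge1-\beta$. On these instances it is W[1]-hard for the parameter $l$, and also for the parameter $|\mathbf M|-l$.*

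*Proof.* Membership in NP holds because inference on trees takes polynomial time. An explanation containing the value FALSE has probability at most $2\gamma\le q$. Setting $X_i$ to TRUE for all $i$ in a set $S$ of size $l$ gives probability
$$\Bigl(1-\sum_{i\in S}a_i\Bigr)\Bigl(1-\sum_{i\in S}b_i\Bigr)=(1-\gamma l)^2-\Bigl(\frac\gamma U\Bigr)^2\Bigl(\sum_{i\in S}u_i\Bigr)^2 .$$
As the $u_i$ are integers, this exceeds $q$ exactly when $\sum_{i\in S}u_i=0$, that is, when $\sum_{i\in S}x_i=t$. This proves NP-hardness and W[1]-hardness for $l$. For the other parameter, first replace $(l,t)$ by the equivalent pair $(n-l,\sum_ix_i-t)$, where we may assume $l<n$. ∎

In these instances even the full assignment that sets all $X_i$ to TRUE has probability at least $1-\beta$. The problem is thus para-NP-hard for $(1-p,\mathrm{tw})$, which settles the question of [9]. The theorem also corrects the three entries marked FPT in Table 4 of [9]. Enumerating subsets takes polynomial time for fixed $l$ or $|\mathbf M|-l$, but the degree must grow with the parameter unless FPT = W[1].

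### 3.2 Limits of Approximation

**Corollary 3.2.** *Suppose an algorithm returns, on the instances of Theorem 3.1, an explanation of probability above $q$ and size at least $(1-\varepsilon)l^*$. It cannot run in time $f(\varepsilon)N^{O(1)}$ unless FPT = W[1], nor in time $f(\varepsilon)N^{o(1/\varepsilon)}$ unless ETH fails. The same holds if the size guarantee is that at most $(1+\varepsilon)k^*$ variables are open.*

*Proof.* With $\varepsilon=1/(l+1)$, respectively $\varepsilon=1/(|\mathbf M|-l+1)$, the algorithm decides the exact problem. Now apply the two reductions above. ∎

Some restriction on the structure is needed, since for $|\mathbf M|=1$ approximating $l^*$ already amounts to inference. To see that bounded treewidth alone is not enough, we use a theorem of Lin [14]. Given an $n$-vertex graph and $k\equiv5\pmod 6$, with $n$ sufficiently large in terms of $k$, it constructs in polynomial time a bipartite graph with sides $A,B$ such that, for $s=\binom k2$:

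- if the given graph has a $k$-clique, some $s$ vertices of $A$ have at least $n^{6/(k+1)}$ common neighbours;
- otherwise, every $s$ vertices of $A$ have at most $(k+1)!$ common neighbours.

**Theorem 3.3.** *Unless FPT = W[1], no polynomial-time algorithm approximates $l^*$ within a constant factor on networks of treewidth one and unbounded cardinality.*

*Proof.* Let a root variable have the value $\bot$ with probability $\frac12$, and otherwise a uniformly random value in $A$. For each $b\in B$, add a child $X_b\in\mathbf M$ that is TRUE exactly when the root is $\bot$ or a neighbour of $b$. Put $q=\frac12+\frac{s-1}{2|A|}$.

An explanation exceeds $q$ exactly when it uses only the value TRUE and its vertices have at least $s$ common neighbours. Hence $l^*$ is the largest number of common neighbours of $s$ vertices of $A$. A constant-factor approximation therefore decides $k$-CLIQUE once $n$ is large in terms of $k$. Smaller graphs are handled by exhaustive search, and the condition on $k$ is met by adding universal vertices. ∎

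## 4 Explaining Many Variables

Relative errors in probabilities accumulate over all nodes of a tree decomposition. Relative errors in their *logarithms* accumulate only over its levels, so a much coarser rounding is possible. We first develop this for several distributions at once, and then use it to approximate $p_l$ and $l^*$.

### 4.1 A Dynamic Programming Algorithm

Let $P_1,\dots,P_R$ be distributions of the form $P(\cdot\mid\mathbf z)$. Let $t_1,\dots,t_R$ be positive rationals, called *targets*, and let $0<\eta\le1$. For a node $v$ and an assignment $\mathbf y$ to its bag with $P_r(\mathbf y)>0$, put
$$\rho=\frac{\eta}{6d},\qquad\alpha=\frac{\eta}{9\nu W},\qquad\theta_{r,v}(\mathbf y)=\alpha\min\Bigl\{1,\frac{t_r}{P_r(\mathbf y)}\Bigr\}.$$
The number $\theta_{r,v}(\mathbf y)$ is an additive error that we tolerate. It is larger for unlikely $\mathbf y$.

Let $\mathbf u$ be an explanation within $\mathbf M_v$, and let $\sigma=-\ln P_r(\mathbf u\mid\mathbf y)$ and $\theta=\theta_{r,v}(\mathbf y)$. The *label* of $\mathbf u$ at $(r,\mathbf y)$ is $\infty$ if $\sigma=\infty$. Otherwise it is an integer within distance one of $\log_{1+\rho/3}(1+\sigma/\theta)$; polynomially many bits of precision suffice to compute one. If two explanations have the same label, their values satisfy $\sigma'+\theta\le(1+\rho/3)^2(\sigma+\theta)$, and so
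$$\sigma'\le(1+\rho)\sigma+\theta.\tag{2}$$
The *signature* of $\mathbf u$ consists of its size and all its labels. We compute a list $\mathcal L_v$ for each node, from the leaves upwards.

1. At a leaf, the candidates are all explanations within $\mathbf M_v$. At an internal node, they are all unions of a member of $\mathcal L_{v_1}$ and a member of $\mathcal L_{v_2}$.
2. Discard each candidate $\mathbf u$ with $1-P_r(\mathbf u)>2t_r$ for some $r$.
3. Keep one remaining candidate of each signature.

**Lemma 4.1.** *The algorithm takes time $f(\mathrm{tw},c,R,\eta)$ times a fixed polynomial in $N$ and the length of the targets. If an explanation $\mathbf m$ satisfies $-\ln P_r(\mathbf m)\le t_r$ for all $r$, then the root list contains an $\mathbf m'$ with $|\mathbf m'|=|\mathbf m|$ and $-\ln P_r(\mathbf m')\le(1+\eta)t_r$ for all $r$.*

*Proof.* All estimates below hold for every $r$, and we omit this index.

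*Running time.* A candidate that survives step 2 satisfies $P(\mathbf y)(1-P(\mathbf u\mid\mathbf y))\le2t$. If $t/P(\mathbf y)\le\frac14$, then $P(\mathbf u\mid\mathbf y)\ge\frac12$ and
$$\sigma\le2\bigl(1-P(\mathbf u\mid\mathbf y)\bigr)\le4t/P(\mathbf y)=4\theta/\alpha.$$
Otherwise $\theta\ge\alpha/4$, and a finite $\sigma$ is at most $N$. In both cases $\sigma/\theta\le4N/\alpha$ or $\sigma=\infty$. Each label therefore has $O(\rho^{-1}\log(N/\alpha))\le f(\mathrm{tw},c,\eta)\log^2N$ possible values. A signature has at most $RW$ labels, so each list has at most $f(\mathrm{tw},c,R,\eta)N^2$ members. The time bound follows.

*The additive errors.* Let $\mathbf m_v$ be the restriction of $\mathbf m$ to $\mathbf M_v$. Define random variables
$$\Theta_v=\sum_{w\text{ in the subtree of }v}\theta_w(\mathbf Y_w),\qquad\varphi_v=\mathbb 1[\mathbf m_v\text{ is true}]\cdot e^{-\Theta_v}.$$
We have $\mathrm E[\Theta_{\rm root}\mid\mathbf m]\le\eta t/3$. For $t\ge1$ this follows from $\Theta_{\rm root}\le\nu\alpha$. For $t<1$ it follows from $P(\mathbf m)>\frac13$ and $\mathrm E[\Theta_{\rm root}]\le\nu W\alpha t=\eta t/9$. By Jensen's inequality, for every $v$,
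$$\mathrm E[\varphi_v]\ \ge\ \mathrm E[\varphi_{\rm root}]=P(\mathbf m)\,\mathrm E[e^{-\Theta_{\rm root}}\mid\mathbf m]\ \ge\ e^{-(1+\eta/3)t}.\tag{3}$$

*The induction.* Put $\lambda_h=(1+\rho)^h$. For $h\le d$ we have $\lambda_h\le1+\eta/3$, and hence $\lambda_h(1+\eta/3)\le1+\eta$. We claim that if $v$ has height $h$, leaves having height zero, then $\mathcal L_v$ contains an $\mathbf m'_v$ of size $|\mathbf m_v|$ such that
$$P(\mathbf m'_v\mid\mathbf y)\ge\mathrm E[\varphi_v\mid\mathbf y]^{\lambda_{h+1}}\quad\text{for all }r\text{ and }\mathbf y.\tag{4}$$

Consider the candidate $\mathbf u=\mathbf m_v$ if $v$ is a leaf, and $\mathbf u=\mathbf m'_{v_1}\cup\mathbf m'_{v_2}$ otherwise. It has the right size, and
$$P(\mathbf u\mid\mathbf y)\ge\bigl(e^{\theta_v(\mathbf y)}\,\mathrm E[\varphi_v\mid\mathbf y]\bigr)^{\lambda_h}.\tag{5}$$
At a leaf this is an equality. At an internal node, (1), the induction hypothesis and the convexity of $x\mapsto x^{\lambda_h}$ give
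$$P(\mathbf u\mid\mathbf y)\ \ge\ \prod_{i=1,2}\sum_{\mathbf y_i}P(\mathbf y_i\mid\mathbf y)\,\mathrm E[\varphi_{v_i}\mid\mathbf y_i]^{\lambda_h}\ \ge\ \mathrm E[\varphi_{v_1}\varphi_{v_2}\mid\mathbf y]^{\lambda_h}.$$
This is (5), because $\varphi_{v_1}\varphi_{v_2}=e^{\theta_v(\mathbf Y_v)}\varphi_v$.

Averaging (5) over $\mathbf y$ and using convexity and (3), we get $P(\mathbf u)\ge\mathrm E[\varphi_v]^{\lambda_h}\ge e^{-2t}\ge1-2t$. So $\mathbf u$ survives step 2. Let $\mathbf m'_v$ be the member of $\mathcal L_v$ with the same signature. If $\mathrm E[\varphi_v\mid\mathbf y]=0$, then (4) is trivial. Otherwise (2) and (5) give
$$-\ln P(\mathbf m'_v\mid\mathbf y)\le\lambda_{h+1}\bigl(-\ln\mathrm E[\varphi_v\mid\mathbf y]-\theta_v(\mathbf y)\bigr)+\theta_v(\mathbf y),$$
which implies (4). The root has an empty bag and height $d-1$, so the lemma follows from (3) and (4). ∎

### 4.2 Approximating the Probability

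**Theorem 4.2.** *In time $f(\mathrm{tw},c,\varepsilon)N^{O(1)}$ one can compute, for every $l$, an explanation of size exactly $l$ and probability at least $p_l^{1+\varepsilon}$.*

*Proof.* Apply Lemma 4.1 to the single distribution $P$, with $\eta=\varepsilon/3$. Try the targets $2^{-N-2}(1+\eta)^i$ for $i=0,1,\dots$, up to the first that exceeds $N$. There are $O(N/\eta)$ of them. Return the most probable explanation of size $l$ that is found.

If $p_l=1$, the first target yields probability one, by the gap property. Otherwise some target lies between $-\ln p_l$ and $-(1+\eta)\ln p_l$, and $(1+\eta)^2\le1+\varepsilon$. ∎

Note that $1-p_l^{1+\varepsilon}\le(1+\varepsilon)(1-p_l)$. The probability that the explanation is wrong is thus within a factor $1+\varepsilon$ of the minimum, however small that minimum is.

### 4.3 Meeting the Threshold

We now remove the loss in probability. After conditioning on a few bags, an explanation falls into independent parts. Withdrawing a random part then reduces the negative log-probability by a fixed fraction on average, *under every condition simultaneously*. This gain has the same form as the error in Lemma 4.1.

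**Lemma 4.3.** *Let $\mathbf m$ be an explanation of size $l$, and let $J\ge2$ be an integer. There are a union $\mathbf Z$ of at most $J$ bags and restrictions $\mathbf m^1,\dots,\mathbf m^J$ of $\mathbf m$, each of size at least $(1-2/J)l$, such that for every assignment $\mathbf z$ to $\mathbf Z$ with $P(\mathbf m,\mathbf z)>0$,*
$$\frac1J\sum_{j=1}^J\ln P(\mathbf m^j\mid\mathbf z)=\Bigl(1-\frac1J\Bigr)\ln P(\mathbf m\mid\mathbf z).$$

*Proof.* Mark the variables assigned by $\mathbf m$. While more than $l/J$ marked variables remain, take a lowest node whose remaining subtree contains more than $l/J$ of them. Add its bag to $\mathbf Z$, and remove the subtree and all variables occurring in it. This happens at most $J$ times.

Consider a component of the moral graph minus $\mathbf Z$. Either none of its variables is ever removed, or, when the first one is, the whole component lies in the subtree of one child of the chosen node. In both cases it has at most $l/J$ marked variables.

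Distribute the components over $J$ groups, always adding to a group with the fewest marked variables. Each group receives at most $2l/J$ marked variables. Let $\mathbf m^j$ be $\mathbf m$ without group $j$. Given $\mathbf z$, the groups are independent and the part of $\mathbf m$ within $\mathbf Z$ is certain. So $\ln P(\mathbf m\mid\mathbf z)$ is a sum of $J$ terms, and $\ln P(\mathbf m^j\mid\mathbf z)$ is the same sum without term $j$. ∎

Put $J=2/\varepsilon$ and $\eta=1/(4J)$. Trying all targets for every $\mathbf z$ would put the number of assignments $\mathbf z$ in the exponent of $N$. We avoid this by guessing one common scale. The algorithm tries all combinations of the following choices.

- A union $\mathbf Z$ of at most $J$ bags. Let $R\le W^J$ be its number of assignments.
- A scale $s\in\{1,\frac12,\dots,2^{-N}\}$.
- For each $\mathbf z$ with $P(\mathbf z)>0$, one of the types *near*, *far* and *ignored*. Put $\tau_{\mathbf z}=\eta s/(3R\,P(\mathbf z))$ if $\mathbf z$ is near, and $\tau_{\mathbf z}=\eta$ if it is far.
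- For each near or far $\mathbf z$, a target $t_{\mathbf z}=\tau_{\mathbf z}(1+\eta)^i$, where $i\ge0$ is an integer with $(1+\eta)^i\le12RN/\eta$.

For each combination it applies Lemma 4.1 to the distributions $P(\cdot\mid\mathbf z)$ with $\mathbf z$ near or far. Among all members of all root lists, it returns a most probable one of size at least $(1-\varepsilon)l$.

**Theorem 4.4.** *In time $f(\mathrm{tw},c,\varepsilon)N^{O(1/\varepsilon)}$ one can compute, for every $l$, an explanation of size at least $(1-\varepsilon)l$ and probability at least $p_l$. In particular, for every $q\in[0,1)$ one obtains an explanation of probability above $q$ and size at least $(1-\varepsilon)l^*$.*

*Proof.* There are $N^{O(J)}$ choices for $\mathbf Z$ and $s$. The number of choices for the types and targets is $\bigl(O(\eta^{-1}\log(RN/\eta))\bigr)^R\le f(\mathrm{tw},c,\varepsilon)N$. With Lemma 4.1 this gives the running time.

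Let $|\mathbf m|=l$ and $P(\mathbf m)=p_l$. Take $\mathbf Z$ and $\mathbf m^1,\dots,\mathbf m^J$ from Lemma 4.3, and write
$$L(\mathbf z)=-\ln P(\mathbf m\mid\mathbf z),\qquad L_j(\mathbf z)=-\ln P(\mathbf m^j\mid\mathbf z)\le L(\mathbf z).$$
Let $\mathbf z$ be near if $L(\mathbf z)\le1$, far if $1<L(\mathbf z)<\infty$, and ignored otherwise. Put $\Gamma=\sum_{\mathbf z\text{ near}}P(\mathbf z)L(\mathbf z)\le1$, and choose the scale with $s\le\Gamma+2^{-N}<2s$.

For near $\mathbf z$ we have $L(\mathbf z)\le2s/P(\mathbf z)=6R\tau_{\mathbf z}/\eta$. For far $\mathbf z$ we have $L(\mathbf z)\le N=N\tau_{\mathbf z}/\eta$. For each $j$, the algorithm therefore tries targets with
$$L_j(\mathbf z)\le t_{\mathbf z}\le(1+\eta)L_j(\mathbf z)+\tau_{\mathbf z}.$$
By Lemma 4.1 it finds an explanation $\mathbf u^j$ of size $|\mathbf m^j|\ge(1-\varepsilon)l$ such that
$$-\ln P(\mathbf u^j\mid\mathbf z)\le(1+\eta)^2L_j(\mathbf z)+2\tau_{\mathbf z}$$
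for all near and far $\mathbf z$.

Now average over $j$. Since $(1+\eta)^2(1-1/J)\le1-2\eta$, Lemma 4.3 and the convexity of the exponential give
$$\frac1J\sum_jP(\mathbf u^j\mid\mathbf z)\ \ge\ e^{-(1-2\eta)L(\mathbf z)-2\tau_{\mathbf z}}\ \ge\ P(\mathbf m\mid\mathbf z)\bigl(1+2\eta L(\mathbf z)-2\tau_{\mathbf z}\bigr).$$
The ignored $\mathbf z$ contribute nothing to $P(\mathbf m)$. Hence
$$\frac1J\sum_jP(\mathbf u^j)\ \ge\ p_l+2\sum_{\mathbf z\text{ near or far}}P(\mathbf z)P(\mathbf m\mid\mathbf z)\bigl(\eta L(\mathbf z)-\tau_{\mathbf z}\bigr).$$
The far terms are nonnegative. For near $\mathbf z$ we have $\frac13\le P(\mathbf m\mid\mathbf z)\le1$, so the near terms add up to at least $\eta\Gamma/3-\eta s/3\ge-\eta2^{-N}/3$. Thus some $j$ has $P(\mathbf u^j)>p_l-2^{-N}$. By the gap property, $P(\mathbf u^j)\ge p_l$.

For the last statement, return the largest computed explanation whose probability exceeds $q$. ∎

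By Corollary 3.2, the exponent $O(1/\varepsilon)$ is optimal under ETH. By Theorem 3.3, the dependence on $c$ cannot be removed unless FPT = W[1].

## 5 Leaving Few Variables Open

We turn to the objective of Example 1.2. The previous method does not apply, since the part that it withdraws may be far larger than $k^*$. Some assumption on $q$ is also needed. Deciding whether $k^*=0$ is PARTIAL MAP, which for unrestricted $q$ is NP-hard on binary networks of treewidth two [6].

First fix an assignment $\mathbf h$ to all of $\mathbf M$, and consider only its restrictions. Let $n=|\mathbf M|\ge1$, and let $F\subseteq\mathbf M$ be the random set of variables on which $\mathbf h$ is wrong. Leaving the set $K$ open gives an explanation of probability
$$g(K)=P(F\subseteq K).$$
Minimizing $|K|$ subject to $g(K)>q$ is a weighted minimum union problem [5], in which the family of sets may be exponentially large.

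For $B\subseteq\mathbf M\setminus A$, define the *gain* $g_A(B)=g(A\cup B)-g(A)$. The gain is monotone. It is also supermodular, since the indicator of $F\subseteq K$ is supermodular in $K$ for each fixed $F$. That is,
$$g_A(C)-g_A(C\cap T)\le g_A(C\cup T)-g_A(T).\tag{6}$$

### 5.1 Approximating the Gain

We apply multiplicative rounding, as in [6], to the gain. This matters because the gain may be exponentially smaller than $g(A)$.

**Lemma 5.1.** *Given $A\subseteq\mathbf M$ and $0<\delta<1$, one can compute in time $(N/\delta)^{O(W)}$ a list $\mathcal S_v$ of subsets of $\mathbf M_v\setminus A$ for each node $v$, with the following property. For every $C\subseteq\mathbf M\setminus A$ and every $v$, some $B\in\mathcal S_v$ satisfies*
$$|B|=|C\cap\mathbf M_v|\qquad\text{and}\qquad g_A\bigl((C\setminus\mathbf M_v)\cup B\bigr)\ge(1-\delta)g_A(C).$$

*Proof.* For $B\subseteq\mathbf M_v\setminus A$, put
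$$s_v(\mathbf y)=P(F\cap\mathbf M_v\subseteq A\mid\mathbf y),\qquad\Delta_v(B,\mathbf y)=P(F\cap\mathbf M_v\subseteq A\cup B\mid\mathbf y)-s_v(\mathbf y).$$
Each $\Delta_v(B,\mathbf y)$ is zero or lies in $[2^{-N},1]$, and $\Delta_{\rm root}=g_A$. Let a bar denote the average over the bag of a child given $\mathbf y$, as in (1). Splitting $B$ between the two children, we have
$$\Delta_v=\bar\Delta_{v_1}\bar s_{v_2}+\bar s_{v_1}\bar\Delta_{v_2}+\bar\Delta_{v_1}\bar\Delta_{v_2}.\tag{7}$$
All terms are nonnegative. So if the vectors of the children retain fractions $\kappa_1,\kappa_2\le1$ in every entry, the vector of $v$ retains at least a fraction $\kappa_1\kappa_2$.

Build the lists from the leaves upwards. The candidates are all subsets of $\mathbf M_v\setminus A$ at a leaf, and all unions from the two child lists otherwise. Round the nonzero entries of $\Delta_v(B,\cdot)$ down to powers of $1+\delta/\nu$, and keep one candidate for each size and rounded vector. Each list has $(N/\delta)^{O(W)}$ members.

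Let $\nu_v$ be the number of nodes in the subtree of $v$. By induction, every subset of $\mathbf M_v\setminus A$ has a representative of the same size in $\mathcal S_v$ whose vector is at least $(1+\delta/\nu)^{-\nu_v}\ge1-\delta$ times its own. Replace $C\cap\mathbf M_v$ by its representative, and apply (7) along the path from $v$ to the root. The vectors of the siblings on this path are unchanged, so the factor $1-\delta$ is preserved. ∎

### 5.2 A Branching Algorithm

Suppose that a set $K$ of size $k$ meets the threshold and that we may open $b$ further variables. If these can increase the gain noticeably, Lemma 5.1 is accurate enough to find a solution. If they cannot, we show that the lists reveal part of $K$. We open that part and repeat with the remaining deficit.

Let $b\ge1$ be an integer and put $\delta=1/(16n)$. We call the following procedure with $A=\emptyset$. The whole search stops at the first output.

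**procedure** GROW($A$)

1. If $|A|>k$, return. If $g(A)>q$, output $A$. Otherwise put $D=q-g(A)$ and compute the lists of Lemma 5.1.
2. If some $B\in\mathcal S_{\rm root}$ has $|A|+|B|\le k+b$ and $g_A(B)>D$, output $A\cup B$.
3. If some $B\in\mathcal S_{\rm root}$ has $1\le|B|\le b$ and $g_A(B)\ge D/2$, take one such $B$. Starting from the empty set, add its elements one by one, and let $X$ be an element that causes the largest increase of $g_A$. Call GROW($A\cup\{X\}$) and return.
4. Otherwise, call GROW($A\cup B$) for every node $v$ and every $B\in\mathcal S_v$ with $|B|>b/2$.

**Lemma 5.2.** *The search takes time $N^{O(W(1+k/b))}$. If some $K$ has $|K|=k$ and $g(K)>q$, the search outputs a set $K'$ with $|K'|\le k+b$ and $g(K')>q$.*

*Proof.* Every call enlarges $A$. Only step 4 branches, it makes $N^{O(W)}$ calls, and it occurs at most $2k/b+1$ times on any path of the recursion. This gives the time bound. Every output has the required properties.

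It remains to show that a call with $A\subseteq K$ that produces no output in steps 1 and 2 makes a call with a larger subset of $K$. This suffices, since the call with $A=K$ produces an output.

Put $T=K\setminus A$, so that $g_A(T)>D\ge0$. Let $C\subseteq\mathbf M\setminus A$ satisfy $|C\setminus T|\le b$. The representative of $C\cup T$ in the root list is small enough for step 2, but was not accepted there. Hence $(1-\delta)g_A(C\cup T)\le D$. It follows that $D>0$ and $g_A(C\cup T)\le(1+2\delta)D$. In particular $g_A(T)\le2D$. With (6) we obtain
$$g_A(C)-g_A(C\cap T)<2\delta D\qquad\text{whenever }|C\setminus T|\le b.\tag{8}$$

*Suppose step 3 applies.* Let $C$ consist of the elements of $B$ up to and including $X$. Then $g_A(C)-g_A(C\setminus\{X\})\ge D/(2n)>2\delta D$. If $X\notin T$, then $C\cap T\subseteq C\setminus\{X\}$, which contradicts (8). So $X\in T$, as required.

*Suppose step 4 applies.* Among the subsets of $T$, choose $C$ to maximize
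$$\Phi(C)=g_A(C)-4\delta D\,|C|.$$
Then $g_A(C)\ge\Phi(T)>\frac34D$. The representative of $C$ in the root list thus has gain at least $D/2$. Since step 3 did not apply, $|C|>b$.

Walk down from the root, always to a child $v$ for which $|C\cap\mathbf M_v|$ is largest. Stop as soon as this number is at most $b$, which happens at a leaf at the latest. The node $v$ reached satisfies $b/2<|C\cap\mathbf M_v|\le b$.

Take $B\in\mathcal S_v$ from Lemma 5.1 and put $C'=(C\setminus\mathbf M_v)\cup B$. Then $|C'|=|C|$ and $|C'\setminus T|\le b$. By (8) and $g_A(C)\le2D$,
$$g_A(C'\cap T)>(1-\delta)g_A(C)-2\delta D\ge g_A(C)-4\delta D.$$
If $B$ had an element outside $T$, then $|C'\cap T|\le|C|-1$, and so $\Phi(C'\cap T)>\Phi(C)$. This contradicts the choice of $C$. Therefore $B\subseteq T$. As $|B|>b/2$, step 4 makes the call with $A\cup B\subseteq K$. ∎

**Theorem 5.3.** *Let $0<q<1$ and $W=c^{3\,\mathrm{tw}+3}$. An explanation of probability above $q$ that leaves at most $(1+\varepsilon)k^*$ variables open can be computed in time $f(\mathrm{tw})N^{O(W/\varepsilon+\log(1/q))}$. A randomized algorithm finds one, with probability at least $\frac23$, in time $f(\mathrm{tw})\,q^{-1}N^{O(W/\varepsilon)}$.*

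*Proof.* Let $\mathbf m$ be an explanation of size $l^*$ with $P(\mathbf m)>q$. Suppose first that $\mathbf h$ extends $\mathbf m$. Try all $k\le n$. For $k<1/\varepsilon$, examine all sets of size $k$. For the other $k$, use Lemma 5.2 with $b=\lfloor\varepsilon k\rfloor\ge\varepsilon k/2$. The smallest set found that meets the threshold has size at most $(1+\varepsilon)k^*$. This takes time $N^{O(W/\varepsilon)}$. It therefore suffices to produce a short list of assignments $\mathbf h$, one of which extends $\mathbf m$.

Start with the empty explanation $\mathbf u$. While some single value in $\mathbf m$ has probability at most $\frac12$ given $\mathbf u$, add it to $\mathbf u$. Each step at least halves $P(\mathbf u)$, and $P(\mathbf u)\ge P(\mathbf m)>q$. The process thus ends with $|\mathbf u|<\log_2(1/q)$. At that point each value in $\mathbf m$ is the unique most probable value of its variable given $\mathbf u$.

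The deterministic algorithm tries all explanations $\mathbf u$ of positive probability and size below $\log_2(1/q)$. For each, it lets $\mathbf h$ give every variable a most probable value given $\mathbf u$.

The randomized algorithm draws $\lceil2/q\rceil$ independent assignments $\mathbf h$ from $P$, one variable at a time. Each extends $\mathbf m$ with probability $P(\mathbf m)>q$, so all fail with probability at most $e^{-2}$. This leaves room for the error of sampling with polynomially many random bits. ∎

Taking the better of the results of Theorems 4.4 and 5.3 gives a guarantee that covers both examples of the introduction.

**Corollary 5.4.** *For fixed $\mathrm{tw}$, $c$, $\varepsilon>0$ and $0<q<1$, one can compute in polynomial time an explanation of probability above $q$ and size at least $l^*-\varepsilon\min\{l^*,|\mathbf M|-l^*\}$.*

Table 1 collects the results.

| Size guarantee | Probability guarantee | Complexity | Reference |
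|---|---|---|---|
| $l^*$ | $>q$ | NP-hard for $\mathrm{tw}=1$, $c=9$, $q$ near 1 | Thm. 3.1 |
| constant fraction of $l^*$ | $>q$ | not polynomial for $\mathrm{tw}=1$ and unbounded $c$, unless FPT = W[1] | Thm. 3.3 |
| exactly $l$ | $\ge p_l^{1+\varepsilon}$ | $f(\mathrm{tw},c,\varepsilon)N^{O(1)}$ | Thm. 4.2 |
| $\ge(1-\varepsilon)l^*$ | $>q$ | $f(\mathrm{tw},c,\varepsilon)N^{O(1/\varepsilon)}$; order of exponent optimal under ETH | Thm. 4.4, Cor. 3.2 |
| $\le(1+\varepsilon)k^*$ open | $>q$, for $q>0$ | $f(\mathrm{tw})N^{O(W/\varepsilon+\log(1/q))}$ | Thm. 5.3 |

Table 1: Exact and approximate MOST INFORMATIVE EXPLANATION

## 6 Conclusion

Choosing what to explain is NP-hard even when inference is easy and the most probable full explanation is nearly certain. For bounded treewidth and cardinality, however, the hardness disappears as soon as one gives up an arbitrarily small fixed fraction of the detail. The required confidence need not be lowered at all.

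These results concern worst-case complexity. The dependence of our bounds on the treewidth is doubly exponential, and we make no claim about practical running times or cognitive plausibility. We leave open whether the exponent in Theorem 5.3 can be made independent of treewidth and cardinality, as it is in Theorem 4.4, and whether the exact problem remains hard on trees with binary variables.

## References

[1] A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. In *Proceedings of ESA*, 2014. arXiv:1311.3054.

[2] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.

[3] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6):1305–1317, 1996.

[4] H. L. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 27(6):1725–1746, 1998.

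[5] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In *Proceedings of SODA*, 2017.

[6] C. P. de Campos. New complexity results for MAP in Bayesian networks. In *Proceedings of IJCAI*, 2011. See also arXiv:1007.3884.

[7] R. G. Downey and M. R. Fellows. *Parameterized Complexity*. Springer, 1999.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[9] J. Kwisthout. Two new notions of abduction in Bayesian networks. Radboud University Nijmegen, 2010.

[10] J. Kwisthout. Most inforbable explanations: Finding explanations in Bayesian networks that are both probable and informative. In *Proceedings of ECSQARU*, 2013.

[11] J. Kwisthout. Tree-width and the computational complexity of MAP approximations in Bayesian networks. *Journal of Artificial Intelligence Research*, 53:699–720, 2015.

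[12] M. Lampis. Parameterized approximation schemes using graph widths. In *Proceedings of ICALP*, 2014.

[13] S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, 50(2):157–224, 1988.

[14] B. Lin. The parameterized complexity of the $k$-biclique problem. *Journal of the ACM*, 65(5), article 34, 2018.

[15] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, 2000.

[16] J. D. Park and A. Darwiche. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, 21:101–133, 2004.

[17] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *Proceedings of SODA*, 2010.

[18] C. Yuan, H. Lim, and T.-C. Lu. Most relevant explanation in Bayesian networks. *Journal of Artificial Intelligence Research*, 42:309–352, 2011.
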